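# A Coupling Proof of the Excess-Regret Bound for Piecewise-Stationary Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lin, Hsieh and Huang (2026) study a restart framework for piecewise-stationary restless bandits. Their main theorem states that, for every base solver and change detector, the excess regret is at most a sum $\Phi$ of exploration, delay and detection-error terms. We give a short coupling proof of the two-sided bound $|\mathcal R_{\rm excess}-\Gamma|\le\Phi$, where $\Gamma$ is what the solver loses in stationary environments by being paused and started late. For one-state arms $\Gamma=0$, and their inequality follows for every solver and detector.

We do not prove the statement as printed, because it is false. A two-state example has linear excess regret while $\Phi=O(\sqrt T)$, and a small exploration parameter requires a further additive term. We also give one short analysis of the window detector that yields both of their rates, the Markovian one up to $\Gamma$.

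## 1 INTRODUCTION

In a restless multi-armed bandit (RMAB), each arm is a Markov chain that keeps moving whether or not it is pulled (Whittle, 1988). In the piecewise-stationary version (PS-RMAB), the chains are also replaced at unknown times. Li et al. (2026) handle such changes by interrupting a stationary solver with increasingly rare exploration blocks, and restarting it whenever a detector fires. Their benchmark restarts the same solver at the true change points.

Their main result, Theorem 4.1 there, bounds the gap to this benchmark without reference to the solver. Its proof passes through the regret against an optimal policy, unrolls a recursion of conditional expectations over the change points, and asserts that the solver's own regret cancels. We compare rewards directly. Our contributions are as follows.

**A proof by coupling and counting.** We extend each run of the solver until it has made as many pulls as the benchmark makes in that segment. The extended run and the learner then share almost all of their rewards, and we count the rest. This needs no recursion, optimal policy, regret bound or mixing assumption.

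**The exact scope of the theorem.** The asserted cancellation amounts to dropping a term $\Gamma$. We obtain the printed inequality, with its constants, whenever $\Gamma\le0$ and the exploration parameter satisfies $\alpha^2\ge2K$, where $K$ is the number of arms. Section 5 shows that neither condition can simply be removed. Since our bound is two-sided, $\Gamma$ is the correct missing term up to an error of $\Phi$.

**One analysis for both rates.** A single deterministic lemma handles the window detector for one-state and Markovian arms, with the original window sizes and thresholds. We make the segment-length assumption explicit. In the Markovian case we give the detector only the forced samples (Remark 4.7).

### 1.1 Related Work

**Restless Bandit Problem.** Grünewälder and Khaleghi (2019) point out that sampling a restless arm at adaptive times changes the law of its samples. Remark 4.7 is an instance of this. Lemma 4.6 is a known type of concentration bound, and its proof uses the blocking idea found in Paulin (2015).

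**Piecewise-Stationary Bandits.** The window detector and the recursion over change points go back to Cao et al. (2019). Diminishing exploration, and the square-root spacing behind Lemma 3.1, are due to Li et al. (2024). We borrow the use of one event on which all detections succeed from Besson et al. (2022).

The closest analyses are the modular ones of Huang et al. (2025) and Gerogiannis et al. (2026). Both hide the forced samples from the solver. The latter also notes that a solver with its own clock can be paused, and feeds the detector only forced samples. These works treat independent rewards and bound standard regret, assuming separated change points and a concave regret bound for the solver. An upper bound on the solver's regret cannot be cancelled against the benchmark's actual regret. Extending the runs supplies that comparison, and Theorem 4.1 below needs neither assumption.

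## 2 PROBLEM FORMULATION

There are $K\ge2$ arms and deterministic change points $0=\nu_0<\dots<\nu_M=T$. Segment $i$ is $(\nu_{i-1},\nu_i]$ and has length $s_i$. In a round $t$ of segment $i$, arm $k$ moves from state $x_{k,t-1}$ to $x_{k,t}$ by a kernel $P_k^{(i)}$ on a finite set. It then draws a reward $r_{k,t}\in[0,1]$ from a law $R_k^{(i)}(x_{k,t})$. All draws use independent randomness and are unaffected by the learner, who sees only the state and reward of the pulled arm. Write $x_t=(x_{k,t})_k$.

The segment oracle restarts a base solver $\mathcal B$ at each change point. Let $V_i$ be its expected reward in segment $i$, and let $X_i$ be the learner's reward there. The excess regret is
$$\mathcal R_{\rm excess}(T)=\sum_{i=1}^M\big(V_i-\mathbb E X_i\big).$$

## 3 THE FRAMEWORK: DIMINISHING EXPLORATION

We recall Algorithm 1 of Li et al. (2026). After each round, a detector $\mathcal D$ may raise an alarm based on the past. Let $\tau_i$ be the time of the $i$-th alarm, with $\tau_0=0$ and $\tau_i=\infty$ if there is none. An alarm resets the solver, the detector's samples and the schedule. The *age* of a round is the time since the last reset.

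Given $\alpha>0$, exploration blocks start at the ages
$$u_1=\Big\lceil\Big(\alpha-\frac K{4\alpha}\Big)^2\Big\rceil,\qquad u_{j+1}=\Big\lceil\Big(\sqrt{u_j}+\frac K{2\alpha}\Big)^2\Big\rceil .$$
The original pseudocode takes $u_1=1$ after an alarm, and we allow either convention. Block $j$ *forces* arm $k$ at age $u_j+k-1$. For $j\ge2$, ages up to $u_{j-1}+K$ are dropped from block $j$.

All other rounds belong to $\mathcal B$. As in the original analysis, we work in the fully modular setting: $\mathcal B$ is a possibly randomized rule whose only input is the list of its own pulls and observations since the last reset.

**Lemma 3.1 (Forced rounds).** *At most $2\alpha\sqrt n+K$ of the ages $1,\dots,n$ are forced. If $\alpha^2\ge2K$, at most $2\alpha\sqrt n$ are.*

*Proof.* The numbers $\sqrt{u_j}$ are at least $K/(2\alpha)$ apart. So the blocks starting in $[y,n]$ contain at most $K+2\alpha(\sqrt n-\sqrt y)$ rounds, and $y=0$ gives the first claim.

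The second claim is trivial for $n\le\alpha^2$. Otherwise take $y=\alpha^2$. Earlier blocks end by age $\alpha^2+K$, so the total is at most $2\alpha\sqrt n+2K-\alpha^2$. ∎

## 4 REGRET ANALYSIS

Fix any delay allowances $h_i\ge0$, and define
$$F_i=\{\tau_i<\nu_i\}\quad(1\le i\le M),\qquad D_i=\{\nu_i\le\tau_i\le\nu_i+h_i\}\quad(1\le i<M).$$
The original statement corresponds to $h_{M-1}=s_M$. The events $\overline F_0$ and $D_0$ are sure, and terms conditioned on null events are zero. Theorem 4.1 of Li et al. (2026) asserts that $\mathcal R_{\rm excess}(T)\le\Phi$, where
$$\begin{aligned}\Phi={}&2\alpha\sqrt{MT}+\sum_{i=1}^{M-1}\mathbb E\big[\tau_i-\nu_i\,\big|\,D_i\overline F_iD_{i-1}\overline F_{i-1}\big]\\&+T\sum_{i=1}^{M}\mathbb P\big(F_i\,\big|\,\overline F_{i-1}D_{i-1}\big)+T\sum_{i=1}^{M-1}\mathbb P\big(\overline D_i\,\big|\,\overline F_i\overline F_{i-1}D_{i-1}\big).\end{aligned}$$

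A *reference run* for segment $i$ from a joint state $x$ is defined as follows. Keep the kernels and reward laws of segment $i$ forever, and start the arms at $x$. Run the framework as it starts after $\tau_{i-1}$, but with no detector, until $\mathcal B$ has made $s_i$ pulls of its own. Let $W_i(x)$ be the expected total reward of these $s_i$ pulls.

Let $\sigma_i=\min\{\max\{\tau_{i-1},\nu_{i-1}\},\nu_i\}$, which is a stopping time, and set
$$\Gamma=\sum_{i=1}^M\big(V_i-\mathbb E\,W_i(x_{\sigma_i})\big),\qquad G=D_1\cap\dots\cap D_{M-1}\cap\overline F_M .$$
Each term of $\Gamma$ compares two runs of the same solver, with the same number of pulls, in the same stationary environment. They differ only in the pauses and the initial state.

**Theorem 4.1 (Excess-regret bound).** *Let $\alpha^2\ge2K$. For every environment, base solver and change detector,*
$$\big|\mathcal R_{\rm excess}(T)-\Gamma\big|\;\le\;2\alpha\sqrt{MT}+\sum_{i=1}^{M-1}\mathbb E\big[(\tau_i-\nu_i)\mathbf 1_G\big]+T\,\mathbb P(\overline G)\;\le\;\Phi. \tag{1}$$
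*For any other $\alpha>0$, this holds with $MK$ added to both bounds. If each arm has one state, then $\Gamma=0$.*

*Proof.* **Couple.** For each $i$, build a reference run from $x_{\sigma_i}$. If $\sigma_i=\tau_{i-1}$, it copies the learner's rounds in $(\tau_{i-1},\min\{\tau_i,\nu_i\}]$ and then continues with fresh randomness. Otherwise it uses fresh randomness throughout.

Whether a round is copied is known before it is played, and copied rounds obey the same rules as fresh ones. So the total reward $Y_i$ of the solver's $s_i$ pulls has mean $\mathbb E\,W_i(x_{\sigma_i})$. Hence
$$\mathcal R_{\rm excess}(T)-\Gamma=\mathbb E\sum_{i=1}^M(Y_i-X_i).$$

**Count.** Both $X_i$ and $Y_i$ are sums of $s_i$ numbers in $[0,1]$, so $\sum_i|Y_i-X_i|\le T$ always. On $G$ we have $\tau_{i-1}\ge\nu_{i-1}$ and $\tau_i\ge\nu_i$. The two sums then share a term for every unforced round in $(\tau_{i-1},\nu_i]$, so Lemma 3.1 gives
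$$|Y_i-X_i|\le(\tau_{i-1}-\nu_{i-1})+2\alpha\sqrt{s_i}\qquad\text{on }G,$$
with $K$ added if $\alpha^2<2K$. Since $\sum_i\sqrt{s_i}\le\sqrt{MT}$, the first inequality follows.

**Locate the first failure.** If $G$ fails, consider the first event that fails in the list $\overline F_1,D_1,\overline F_2,\dots,D_{M-1},\overline F_M$. This shows that one of the events $F_i\overline F_{i-1}D_{i-1}$ or $\overline D_i\overline F_i\overline F_{i-1}D_{i-1}$ occurs. Also $G\subseteq D_i\overline F_iD_{i-1}\overline F_{i-1}$ for $i<M$. The second inequality now follows term by term, since $\mathbb E[Z\mathbf 1_A]\le\mathbb E[Z\mid A]$ whenever $Z\ge0$ on $A$.

Finally, with one-state arms, the law of an observation within a segment depends only on the arm pulled. Pauses then leave the law of the solver's history unchanged, so $W_i=V_i$. ∎

This completes the proof of the main theorem. The rest of this section derives the two rates from it.

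### 4.1 One-State Special Case

**Change Detector.** The test of Cao et al. (2019) has an even window size $w$ and a threshold $b$. For each arm with at least $w$ samples since the last reset, it takes the latest $w$. It computes $S$, the sum of the second half minus the sum of the first half, and fires if $|S|>b$.

In Sections 4.1 and 4.2 we put $\ell=\ln(2KT^2)$, round $w$ up to an even integer, and take $\alpha=\sqrt{Kw}$. For fixed $\delta$, this $\alpha$ has the order chosen by Li et al. (2026). Both of our window sizes are at least $4$, so $\alpha^2\ge2K$. Write $\bar\mu_k^{(i)}$ for the stationary mean reward of arm $k$ in segment $i$.

**Assumption 4.2.** At each change point, some arm's mean moves by at least a known $\delta\in(0,1]$. Moreover $s_i\ge4\alpha^2+3\alpha\sqrt{s_{i-1}}$ for all $i$, where $s_0=0$.

This is an explicit version of their Assumptions A.1 and A.2, which leave the constant and the first segment unspecified. The length condition holds, for example, if $s_1\ge16\alpha^2$ and $s_i\ge4\alpha\sqrt{s_{i-1}}$ for $i\ge2$.

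The original parameters are
$$w=\frac4{\delta^2}\big(\sqrt\ell+\sqrt{\ln2T}\big)^2,\qquad b=\sqrt{w\ln(KT^2)}\ \text{ or }\ b=\sqrt{w\ell/2}. \tag{2}$$
Their main text uses the first threshold and their appendix the second.

**Corollary 4.3.** *For one-state arms, under Assumption 4.2 and (2), every base solver satisfies*
$$|\mathcal R_{\rm excess}(T)|\le5\sqrt{KwMT}+1=O\big(\delta^{-1}\sqrt{KMT\log T}\big).$$

Call a window *regular* if each of its halves lies within a single segment. Its *error* is $S$ minus the value obtained by replacing each sample by the arm's mean in that sample's segment. The next lemma applies to Markovian arms too, and whether the detector reads all samples or only forced ones.

**Lemma 4.4 (Accurate windows suffice).** *Let Assumption 4.2 hold and let $\eta\le b<w\delta/2-\eta$. Suppose that, with probability at least $1-1/T$, every regular window tested has error at most $\eta$ in absolute value. Then $|\mathcal R_{\rm excess}(T)-\Gamma|\le5\alpha\sqrt{MT}+1$.*

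*Proof.* Let $y\ge\alpha^2$. If $u_j\le y$, then $u_{j+1}\le(\sqrt y+K/(2\alpha))^2+1\le(\sqrt y+K/\alpha)^2$. Iterating gives
$$\sqrt{u_{j+m}}\le\sqrt y+mK/\alpha. \tag{3}$$
Take the last $u_j\le y$, which exists because $u_1\le Kw=\alpha^2$. Starts beyond $\alpha^2$ are more than $K$ apart, so blocks $j+2,\dots,j+w-1$ are complete. They end before $u_{j+w}\le(\sqrt y+\alpha)^2\le y+3\alpha\sqrt y$. Hence
$$\text{each arm is forced at least } w/2 \text{ times at ages in }(y,\;y+3\alpha\sqrt y\,]. \tag{4}$$

Set $h_i=3\alpha\sqrt{s_i}$ and suppose the tested regular windows are all accurate. We show by induction that $G$ holds. Assume $D_{i-1}$. Windows tested in $(\tau_{i-1},\nu_i]$ lie in segment $i$, so they have $|S|\le\eta\le b$. Thus $\tau_i>\nu_i$.

If $i<M$, the age $y=\nu_i-\tau_{i-1}$ lies in $[4\alpha^2,s_i]$. By (4) at $\alpha^2$, an arm whose mean moves by at least $\delta$ already has $w/2$ samples. By (4) at $y$, unless an alarm comes first, it gets its $(w/2)$-th new sample by time $\nu_i+h_i\le\nu_{i+1}$. That window is regular and has $|S|\ge w\delta/2-\eta>b$. So $D_i$ holds.

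Therefore $T\,\mathbb P(\overline G)\le1$. The delays in (1) total at most $\sum_ih_i\le3\alpha\sqrt{MT}$. ∎

We use the Azuma–Hoeffding inequality in the following form (McDiarmid, 1989). If $\xi_1,\dots,\xi_m$ are martingale differences and each lies, given the past, in an interval of length $c$, then
$$\mathbb P\Big(\Big|\sum_j\xi_j\Big|>z\Big)\le2\exp\big(-2z^2/(mc^2)\big). \tag{5}$$

*Proof of Corollary 4.3.* Take $\eta=\sqrt{w\ln2T}$. By (2), $\eta\le b<\sqrt{w\ell}\le w\delta/2-\eta$.

Fix a round $t$, and follow the arm pulled at $t$ through its first $w$ samples from $t$ on. Center each sample at its current mean, negate the first $w/2$, and pad with zeros if the horizon ends. These are martingale differences with $c=1$. By (5), their sum exceeds $\eta$ in absolute value with probability at most $1/(2T^2)$.

The error of every tested window is one of these $T$ sums. A union bound and Lemma 4.4, with $\Gamma=0$, finish the proof. ∎

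### 4.2 General Case

Assume that all chains are ergodic. Let $L\ge1$ be an integer such that, from any state, each chain is within $1/8$ of its stationary law in total variation after $L$ steps. The original parameters are
$$w=\frac4{\delta^2}\big(\sqrt{2\ell}+12\sqrt{L\ell}+12\sqrt{L\ln2T}\big)^2,\qquad b=\sqrt{w\ell/2}+12\sqrt{wL\ell}. \tag{6}$$

**Corollary 4.5.** *Let the detector read only forced samples. Under Assumption 4.2 and (6), every base solver satisfies*
$$|\mathcal R_{\rm excess}(T)-\Gamma|\le5\sqrt{KwMT}+1=O\big(\delta^{-1}\sqrt{KLMT\log T}\big).$$

For fixed $\delta$, the excess regret is therefore at most $O(\sqrt{KLMT\log T})$ exactly when $\Gamma$ is. Appendix A verifies this condition for a standard learning algorithm.

**Lemma 4.6 (Samples at fixed times).** *Let $Z$ be the sum of an arm's rewards at $n$ fixed rounds of one segment, and let $\bar\mu$ be its mean there. Whatever the state just before the first of these rounds, $|\mathbb EZ-n\bar\mu|\le2L$. If $n\ge L$ and $T\ge2$, then also*
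$$\mathbb P\big(|Z-n\bar\mu|>8\sqrt{nL\ln2T}\big)\le T^{-4}.$$

*Proof.* Let $P$ be the kernel. The largest total variation distance between two rows of $P^m$ is submultiplicative in $m$ (Levin and Peres, 2017, Section 4.4), so it is at most $4^{-\lfloor m/L\rfloor}$. These bounds sum to less than $2L$. Changing the current state thus changes the expected sum of the later samples by at most $2L$. Comparison with a stationary start proves the first claim.

Now reveal the samples and their states in at most $2n/L$ consecutive groups of size at most $L$. Each increment of the Doob martingale of $Z$ has conditional range at most $3L$: the group itself contributes $L$, and its last state contributes $2L$. By (5),
$$\mathbb P(|Z-\mathbb EZ|>z)\le2e^{-z^2/(9nL)}.$$
Take $z=6\sqrt{nL\ln2T}$ and use $2L\le2\sqrt{nL\ln2T}$. ∎

*Proof of Corollary 4.5.* Take $\eta=12\sqrt{wL\ln2T}$. By (6),
$$\eta\le b<\sqrt{2w\ell}+12\sqrt{wL\ell}\le w\delta/2-\eta.$$
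A half-window of forced samples is determined by its arm, its first round and the last reset time. So there are at most $KT^2\le T^3$ deterministic candidates. Apply Lemma 4.6, with $n=w/2\ge L$, to those lying within one segment. With probability at least $1-1/T$, every regular window then has absolute error at most $16\sqrt{(w/2)L\ln2T}\le\eta$. Lemma 4.4 applies. ∎

**Remark 4.7.** Li et al. (2026) also give the detector the solver's samples, and we make no claim for that variant with Markovian arms. Such samples need not average to $\bar\mu$. Take the chain (7) below, with reward equal to state. Pulling it in every round gives long-run mean $1/3$, while skipping one round after each $1$ gives independent fair bits. A solver can therefore imitate a change point by switching between the two patterns.

## 5 COUNTEREXAMPLES

Both examples have $M=1$ and a constant reward on each arm. The window detector never fires, whichever samples it reads, so $\Phi=2\alpha\sqrt T$.

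**The term $\Gamma$ cannot be dropped.** Take $K=2$ and $\alpha\ge2$. Arm 1 pays $1$ and arm 2 pays $0$. Both move on $\{0,1\}$ by the ergodic kernel
$$P(0,0)=P(0,1)=\tfrac12,\qquad P(1,0)=1, \tag{7}$$
for which $L=3$. The solver pulls arm 1 until two successive observations both show state $1$, and pulls arm 2 from then on. Without pauses it never switches, so the oracle earns $T$.

Let $u_j$ be the last start not exceeding $4\alpha^2$. Later starts are at least $5$ apart. For $u=u_{j+m}$ with $m\ge2$, rounds $u-1$ and $u+2$ are successive solver rounds. Given the past up to round $u-3$, arm 1 is in state $1$ at both with probability at least
$$\min_xP^2(x,1)\cdot P^3(1,1)=\tfrac1{16}.$$
So the first $m\ge2$ at which this happens, call it $J$, has a geometric tail. By (3), which holds for any $\alpha$, we get $\mathbb E\,u_{j+J}\le\mathbb E(2\alpha+J)^2=O(\alpha^2)$.

After round $u_{j+J}+2$, the learner earns reward only in forced rounds. Lemma 3.1 gives
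$$\mathcal R_{\rm excess}(T)\ge T-2\alpha\sqrt T-O(\alpha^2).$$
This is $(1-o(1))T$ whenever $\alpha=o(\sqrt T)$. Hence Theorem 4.1 and Corollary 4.9 of Li et al. (2026) do not hold for all base solvers.

**Small $\alpha$ needs an additive term.** Take one-state arms, $K=T=8$ and $\alpha=1$. Arm 1 pays $1$, the others pay $0$, and the solver always pulls arm 1. Since $u_1=1$, all eight rounds are forced. Thus $\Gamma=0$, but $\mathcal R_{\rm excess}(T)=7>2\sqrt8=\Phi$.

## 6 CONCLUSION

Extending each run of the solver to the length of its segment reduces the excess-regret bound to counting unmatched rounds. With one-state arms, the solver drops out of the bound entirely. With restless arms, a pause changes what the solver observes. The cost is the stationary quantity $\Gamma$, which has to be bounded for each solver.

## A A SOLVER THAT TOLERATES PAUSES

Consider phased elimination in the style of Auer and Ortner (2010). In phase $m\ge1$, it pulls each surviving arm in one batch of $4^m\lceil64L\ln2T\rceil$ pulls. It then discards the arms whose batch average is more than $2^{1-m}$ below the largest.

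**Corollary A.1.** *In the setting of Corollary 4.5, this solver satisfies $|\mathcal R_{\rm excess}(T)|=O(\delta^{-1}\sqrt{KLMT\log T})$.*

*Proof.* Run the solver for $s=s_i$ pulls in the environment of segment $i$, from any state, with or without pauses. Let $\mu^*$ be the largest arm mean. An arm's gap is $\mu^*$ minus its mean.

The rounds of a batch are fixed once it begins, so Lemma 4.6 applies conditionally on the past. With probability at least $1-1/T$, every completed batch of every phase $m$ has average within $2^{-m}$ of its arm's mean. Then a best arm always survives, and every arm pulled in phase $m$ has gap at most $8\cdot2^{-m}$.

Split the phases according to whether $8\cdot2^{-m}\le\varepsilon$. The expected sum of the gaps over all pulls is then at most $\varepsilon s+O(KL\log T/\varepsilon)+1$. Optimizing $\varepsilon$ makes this $O(\sqrt{KLs\log T})$.

There are $O(K\log T)$ batches, and by Lemma 4.6 each has conditional bias at most $2L$. Since $s\ge4Kw\ge KL\ln T$, the total bias is also $O(\sqrt{KLs\log T})$.

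Thus $V_i$ and every $W_i(x)$ lie within $O(\sqrt{KLs_i\log T})$ of $s_i\mu^*$. Summing over $i$ gives $|\Gamma|=O(\sqrt{KLMT\log T})$, and Corollary 4.5 completes the proof. ∎
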